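\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\AB}{\mathbf{A}}
\newcommand{\GB}{\mathbf{G}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\IB}{\mathbf{I}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\SB}{\mathbf{S}}
\newcommand{\UB}{\mathbf{U}}
\newcommand{\VB}{\mathbf{V}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\wB}{\mathbf{w}}
\newcommand{\etaB}{\boldsymbol{\eta}}
\newcommand{\Jbb}{\mathbb{J}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\Meff}{M_{\mathrm{eff}}}
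\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\Dft}{D_{\mathrm{eff}}^{\mathrm{finetune}}}
\newcommand{\Risk}{\mathrm{ExcessRisk}}
\newcommand{\Bias}{\mathrm{BiasError}}
\newcommand{\Var}{\mathrm{VarError}}

\title{A Short Proof of the Pretraining-Finetuning Risk Bound\\ for Linear Regression under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zou, Braverman, Gu and Kakade (2022) bounded the target excess risk of a linear model that is pretrained on source data and finetuned on target data by SGD with geometrically decaying stepsizes. We give a short, self-contained proof of their theorem, with the same assumptions and the same stepsize threshold. The risks of the intermediate iterates turn out to matter only through their averages over epochs, and the largest of these averages is at most an explicit quantity plus $5/8$ of itself. This one inequality handles both the bias and the variance, and it replaces the operator calculus and the pointwise estimates of the original proof. We also include a proof of the companion lower bound.
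\end{abstract}

\section{Introduction}

Under \emph{covariate shift} \citep{shimodaira2000}, a learner has many examples from a source distribution and few from a target distribution, and the two distributions differ only in the law of the inputs. A common strategy is to \emph{pretrain} on the former and \emph{finetune} on the latter. For linear regression, with both phases run by online \emph{stochastic gradient descent} (SGD), \citet{wu2022power} described the target risk of this strategy instance by instance. Their main result, Theorem 3.1 there, is a dimension-free upper bound that allows misspecified noise and non-commuting covariances. Even without any shift, it removes a logarithmic factor from the last-iterate bound of \citet{wu2022last}. Bounds of this form underlie later work on scaling laws and on synthetic data \citep{lin2024,li2026}.

The difficulty in proving it is a feedback loop. The gradient noise at each step grows with the current risk, and the current risk depends on all earlier noise. The original proof breaks the loop by bounding the intermediate iterates one at a time. For the variance, this takes an induction. For the bias, it takes five lemmas, which invert operators acting on matrices, prove an $O(1/t)$ bound for constant stepsize by a second induction, and carry that bound across the epochs. Further estimates are quoted from \citet{zou2021} and \citet{wu2022last}.

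In this paper we show that the individual iterates need not be estimated. It suffices to control one number, the largest average of the noise level over an epoch. This has three consequences.
\begin{itemize}
\item The feedback loop closes in one step. A geometric series shows that this number, $Q$, satisfies $Q\le(\text{explicit term})+\frac58Q$.
\item The bias and the variance, the first epoch and the later ones, and pretraining and finetuning are all covered by one matrix inequality (Proposition \ref{prop:upper}).
\item The theorem is recovered in full, with explicit constants and without quoting any result on SGD. The whole proof consists of Appendices \ref{app:prelim}, \ref{app:upper} and \ref{app:main}.
\end{itemize}

\noindent\textbf{Notation.}
The symbol $\preceq$ is the positive semi-definite (PSD) order. We put $\la\AB,\AB'\ra:=\tr(\AB\AB')$ for symmetric $\AB,\AB'$, and $\|\xB\|_{\AB}^2:=\xB^\top\AB\xB$ for PSD $\AB$. A scalar function is applied to a symmetric matrix through its eigenvalues. Logarithms are to base $2$, and an empty product is the identity.

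\subsection{Additional Related Work}

\noindent\textbf{Learning under Covariate Shift.}
Guarantees for other estimators are given by \citet{bendavid2010}, \citet{kpotufe2018} and \citet{ma2022}, among others. We refer to \citet{wu2022power} for a comparison with them, and for the statistical consequences of the theorems proved here.

\noindent\textbf{SGD with Decaying Stepsizes.}
The closest works are \citet{wu2022last,wu2022power}, and we keep several of their ingredients. The bias-variance decomposition is classical \citep{bach2013,jain2017}. The unrolled recursion in Lemma \ref{lem:recursion} and the way the two phases are joined both appear in the bias analysis of \citet{wu2022power}. Lemma \ref{lem:scalar}(b) is a variant of a scalar estimate of \citet{wu2022last}, whose analysis also proceeds by epochs. The idea of treating multiplicative noise as additive noise under this schedule is present in \citet{ge2019}. Sums of risks are standard for constant stepsize \citep{zou2021}, and \citet{wu2022power} use such a sum for the first epoch. What we add is to use sums for every epoch and to bound them all at once.

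\noindent\textbf{Volterra Inequalities and Simplified Analyses.}
The feedback loop is often written as a Volterra equation or inequality \citep{varre2021,paquette2022}, and absorbing a feedback term of norm less than one is a familiar device. \citet{zhao2026} use it for tail-averaged SGD. \citet{meterez2025} simplify the analysis of \citet{zou2021} by following only the diagonal of the second moment. These last two papers treat constant stepsize with averaging on a single distribution. We know of no earlier simplification of the theorem considered here.

\section{Problem Setup}

\noindent\textbf{Linear Regression under Covariate Shift.}
Covariates lie in a separable Hilbert space and responses are real. The samples $(\xB_t,y_t)$, $1\le t\le M+N$, are independent. The first $M\ge2$ follow the source distribution and the last $N\ge2$ follow the target distribution.

\begin{definition}[Covariances and shared minimizer]
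Let $\GB$ and $\HB$ be the values of $\E[\xB\xB^\top]$ under the source and the target. Both are positive definite with finite trace, and their eigenvalues are $(\mu_i)$ and $(\lambda_i)$. The risk $\frac12\E(y-\wB^\top\xB)^2$ is finite, and one vector $\wB^*$ minimizes it under both distributions.
\end{definition}

Put $\epsilon:=y-\xB^\top\wB^*$. Optimality of $\wB^*$ gives $\E[\epsilon\xB]=0$ in both domains. The target excess risk is $\Risk(\wB)=\frac12\|\wB-\wB^*\|_{\HB}^2$.

\noindent\textbf{SGD.}
Set $\Meff:=M/\log M$ and $\Neff:=N/\log N$, which need not be integers. From a fixed $\wB_0$, the algorithm computes
\begin{equation}\label{eq:sgd}
\begin{gathered}
\wB_{t+1}=\wB_t+\gamma_t(y_{t+1}-\xB_{t+1}^\top\wB_t)\xB_{t+1},\\
\gamma_t=\begin{cases}
\gamma_0\,2^{-\lfloor t/\Meff\rfloor},&0\le t<M,\\
\gamma_M\,2^{-\lfloor (t-M)/\Neff\rfloor},&M\le t<M+N,
\end{cases}
\end{gathered}
\end{equation}
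with $\gamma_0,\gamma_M>0$, and returns $\wB_{M+N}$.\footnote{The display defining SGD in \citet{wu2022power} misprints the epoch lengths as $\log M$ and $\log N$. Their proofs use $\Meff$ and $\Neff$. The base of the logarithm is that of \citet{wu2022last}, whose estimates they quote. As in their appendix, the risk is bounded in expectation.}

\noindent\textbf{Bias and Variance Errors.}
The error $\etaB_t:=\wB_t-\wB^*$ obeys
\begin{equation}\label{eq:error}
\etaB_{t+1}=(\IB-\gamma_t\xB_{t+1}\xB_{t+1}^\top)\etaB_t+\gamma_t\epsilon_{t+1}\xB_{t+1}.
\end{equation}
The \emph{bias process} $\etaB_t^{\rm b}$ solves \eqref{eq:error} with every $\epsilon_t$ replaced by $0$. The \emph{variance process} $\etaB_t^{\rm v}$ solves it with $\etaB_0$ replaced by $0$. We set
\[
\Bias:=\E\|\etaB^{\rm b}_{M+N}\|_{\HB}^2,\qquad \Var:=\E\|\etaB^{\rm v}_{M+N}\|_{\HB}^2 .
\]

\noindent\textbf{Assumptions.}
The hypotheses are those of \citet{wu2022power}. Each is imposed on the source with $\Sig=\GB$ and on the target with $\Sig=\HB$.

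\begin{assumption}[Fourth moments]\label{as:fourth}
We have $\E\|\xB\|^4<\infty$ and, for all PSD $\AB$,
\begin{itemize}
\item[A.] $\E[\xB\xB^\top\AB\xB\xB^\top]\preceq\alpha\la\Sig,\AB\ra\Sig$;
\item[B.] $\E[\xB\xB^\top\AB\xB\xB^\top]-\Sig\AB\Sig\succeq\beta\la\Sig,\AB\ra\Sig$.
\end{itemize}
Here $\alpha,\beta>0$ are constants. Jensen's inequality, with $\AB$ of rank one, forces $\alpha\ge1$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\E[\epsilon^2\xB\xB^\top]\preceq\sigma^2\Sig$.
\end{assumption}

\begin{assumption}[Well-specified noise, for the lower bound only]\label{as:well}
The noise $\epsilon$ has law $\mathcal N(0,\sigma^2)$ and is independent of $\xB$.
\end{assumption}

\noindent\textbf{Additional Notation.}
For a set $\Jbb$ of indices, $\IB_{\Jbb}$ is the projection onto the corresponding eigenvectors of $\GB$. We write $\GB_{\Jbb}:=\GB\IB_{\Jbb}$, and $\GB_{\Jbb}^{-1}$ for its pseudoinverse. A set called $\Kbb$ refers in the same way to $\HB$. A trace involving an unbounded $\GB_{\Jbb}^{-1}$ is read as a nonnegative series in the eigenbasis of $\GB$. Finally,
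\[
\PB_{\GB}:=\prod_{t=0}^{M-1}(\IB-\gamma_t\GB),\qquad
\PB_{\HB}:=\prod_{t=M}^{M+N-1}(\IB-\gamma_t\HB).
\]

\section{Main Results}

\noindent\textbf{An Upper Bound.}
The following is Theorem 3.1 of \citet{wu2022power} with explicit constants. Their additional condition $\gamma_M<1/(4\alpha\tr\GB)$ is not needed.

\begin{theorem}[upper bound]\label{thm:main}
Let Assumptions \ref{as:fourth}A and \ref{as:noise} hold, and let
\[
\gamma_0\le\frac1{4\alpha\max\{\tr\GB,\tr\HB\}},\qquad \gamma_M\le\frac1{4\alpha\tr\HB}.
\]
Then $\E\,\Risk(\wB_{M+N})\le\Bias+\Var$. For all index sets $\Jbb$ and $\Kbb$, with $\etaB_0=\wB_0-\wB^*$,
\begin{align*}
\Var&\le40\sigma^2\Big(\frac{\Dft}{\Meff}+11\,\frac{\Deff}{\Neff}\Big),\\
\Bias&\le\|\PB_{\HB}\PB_{\GB}\etaB_0\|_{\HB}^2
+40\alpha\,\|\etaB_0\|^2_{\frac{\IB_{\Jbb}}{\Meff\gamma_0}+\GB_{\Jbb^c}}\cdot\frac{\Dft}{\Meff}\\
&\quad+40\alpha\Big(\|\PB_{\GB}\etaB_0\|^2_{\frac{\IB_{\Kbb}}{\Neff\gamma_M}+\HB_{\Kbb^c}}
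+10\,\|\etaB_0\|^2_{\frac{\IB_{\Jbb}}{\Meff\gamma_0}+\GB_{\Jbb^c}}\Big)\frac{\Deff}{\Neff},
\end{align*}
where
\[
\Dft:=\big\la\PB_{\HB}^2\HB,\ \GB_{\Jbb}^{-1}+\Meff^2\gamma_0^2\GB_{\Jbb^c}\big\ra,\qquad
\Deff:=|\Kbb|+\Neff^2\gamma_M^2\sum_{i\notin\Kbb}\lambda_i^2 .
\]
Both bounds are smallest for
\begin{equation}\label{eq:sets}
\Jbb=\{j:\mu_j\ge1/(\Meff\gamma_0)\},\qquad \Kbb=\{k:\lambda_k\ge1/(\Neff\gamma_M)\}.
\end{equation}
\end{theorem}

\noindent\textbf{A Lower Bound.}
The same recursion also gives Theorem 3.2 of \citet{wu2022power}. This direction has no feedback loop to close. We include it for completeness and claim no new idea in its proof.

\begin{theorem}[lower bound]\label{thm:lower}
Let Assumptions \ref{as:fourth}B and \ref{as:well} hold. Let $\Meff,\Neff\ge10$, $\gamma_0\|\GB\|_2<1$ and $\gamma_M\|\HB\|_2<1$. Then $\E\,\Risk(\wB_{M+N})=\frac12(\Bias+\Var)$. For the sets \eqref{eq:sets} and $c:=e^{-12}$,
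\begin{align*}
\Var&\ge c\sigma^2\Big(\frac{\Dft}{\Meff}+\frac{\Deff}{\Neff}\Big),\\
\Bias&\ge\|\PB_{\HB}\PB_{\GB}\etaB_0\|_{\HB}^2
+c\beta\,\|\etaB_0\|^2_{\GB_{\Jbb^c}}\frac{\Dft}{\Meff}
+c\beta\,\|\PB_{\GB}\etaB_0\|^2_{\HB_{\Kbb^c}}\frac{\Deff}{\Neff}.
\end{align*}
\end{theorem}

\noindent\textbf{Implication for Pretraining and Supervised Learning.}
Stopping after the first phase gives a bound for pretraining alone. The case $\GB=\HB$ is supervised learning.

\begin{corollary}[One phase]\label{cor:one}
Let Assumptions \ref{as:fourth}A and \ref{as:noise} hold and let $\gamma_0\le1/(4\alpha\tr\GB)$. For every $\Jbb$,
\[
\E\,\Risk(\wB_M)\le\|\PB_{\GB}\etaB_0\|_{\HB}^2
+40\Big(\sigma^2+\alpha\|\etaB_0\|^2_{\frac{\IB_{\Jbb}}{\Meff\gamma_0}+\GB_{\Jbb^c}}\Big)
\frac{\la\HB,\GB_{\Jbb}^{-1}+\Meff^2\gamma_0^2\GB_{\Jbb^c}\ra}{\Meff}.
\]
\end{corollary}

\section{Discussions}

This section explains the argument for one phase, with covariance $\Sig$, initial stepsize $\gamma$ and epoch length $L$. The proofs do not rely on it.

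\noindent\textbf{The Power of Epoch Averages.}
Step $s$ injects noise with covariance at most $\gamma_s^2q_s\Sig$, where the level $q_s$ is an affine function of the current risk. For the next $L$ steps the stepsize stays at least $\gamma_s/2$, so in each eigendirection this noise decays geometrically. Summing the geometric series shows that it adds at most $\frac54\alpha\tr(\Sig)\gamma_sq_s$ to the total noise level of any one epoch. The stepsizes of the epochs sum to at most $2\gamma$. Hence the largest epoch average feeds back into itself with a factor of at most $\frac52\alpha\gamma\tr(\Sig)\le\frac58$.

\noindent\textbf{The Limitation of Pointwise Bounds.}
At constant stepsize and for a general spectrum, the effect on the risk of the initial error, or of one noise injection, is known to decay only like $1/t$. Convolving two such bounds gives $(\log t)/t$. \citet{wu2022power} avoid this logarithm by an induction that splits the convolution at its midpoint. If one sums over time first, separately in each eigendirection, the harmonic series never arises.

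\noindent\textbf{Constants.}
The original theorem is stated up to absolute constants. The constants in its appendix are larger than ours for the bias and smaller for the variance. That appendix also proves the variance half under a weaker fourth moment condition. This refinement is not part of the theorem, and we do not reprove it.

\section{Concluding Remarks}

We have derived the risk bound of \citet{wu2022power} from a second moment recursion, one scalar lemma and one self-bounding inequality. We close with two comments on its scope.

\noindent\textbf{Other Schedules.}
In a phase of $n$ steps, the upper bound uses the choice $L=n/\log n$ only through $1\le L\le2^{n/L}$. It therefore holds for every epoch length in this range. We have not treated schedules with a long constant first stage.

\noindent\textbf{The Remaining Gap.}
The upper and lower bounds on the bias differ just as they do in \citet{wu2022power}. \citet{zhao2026} close a similar gap for tail averaging under an extra condition. It would be interesting to do the same here.

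\appendix

\section{A Comparison of the Two Proofs}

Table \ref{tab:compare} matches the steps of the two proofs of Theorem \ref{thm:main}. Both start from the same decomposition and the same second moment recursion.

\begin{table}[ht]
\centering\small
\caption{Steps in the proof of the upper bound.}\label{tab:compare}
\begin{tabular}{p{0.25\textwidth}p{0.43\textwidth}p{0.22\textwidth}}
\toprule
Task&\citet{wu2022power}&This paper\\
\midrule
Operators on matrices&Positivity, inverses and self-adjointness, mostly quoted from \citet{zou2021}&Not needed\\
Variance along the path&Uniform bound, by induction&Inequality \eqref{eq:self}\\
Bias in the first epoch&Two summation lemmas&The same inequality\\
Bias in later epochs&An $O(1/t)$ lemma, by induction, and a lemma carrying it across epochs&The same inequality\\
Noise in the last iterate&Estimates quoted from \citet{wu2022last}, and a further lemma for the bias&Lemma \ref{lem:scalar}(b)\\
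Joining the phases&Once for the variance, once for the bias&Once\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Bias-variance decomposition]\label{lem:decomp}
For every $t$, $\E\,\Risk(\wB_t)\le\E\|\etaB_t^{\rm b}\|_{\HB}^2+\E\|\etaB_t^{\rm v}\|_{\HB}^2$. Under Assumption \ref{as:well}, the left side is exactly half of the right side.
\end{lemma}
\begin{proof}
By linearity $\etaB_t=\etaB_t^{\rm b}+\etaB_t^{\rm v}$, and $\frac12\|a+b\|_{\HB}^2\le\|a\|_{\HB}^2+\|b\|_{\HB}^2$. Under Assumption \ref{as:well}, condition on all the covariates. Then $\etaB_t^{\rm b}$ is fixed and $\etaB_t^{\rm v}$ has mean zero, so the cross term vanishes.
\end{proof}

\paragraph{Notation for One Phase.}
In the rest of this appendix and in Appendix \ref{app:analysis}, we fix one phase and restart the clock at its beginning. Thus $(\Sig,n,\gamma)$ is $(\GB,M,\gamma_0)$ or $(\HB,N,\gamma_M)$, and
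\[
L:=n/\log n\in[1,n],\qquad \gamma_t=\gamma\,2^{-\lfloor t/L\rfloor}\quad(0\le t<n).
\]
The \emph{epochs} are the nonempty sets $E_\ell:=\{0\le t<n:\lfloor t/L\rfloor=\ell\}$. Each contains at most $\lceil L\rceil\le2L$ integers. For $-1\le s<t\le n$, put
\[
\PB_{s,t}:=\prod_{s<j<t}(\IB-\gamma_j\Sig),\qquad \PB_t:=\PB_{-1,t}.
\]
We also fix one of the two processes, and let $\SB_t$ be its second moment matrix after $t$ steps of the phase. Set $\nu:=0$ for the bias process and $\nu:=\sigma^2$ for the variance process. Each $\SB_t$ has finite trace, because $\E\|\xB\|^4$ and $\E[\epsilon^2\|\xB\|^2]$ are finite.

\begin{lemma}[Second moment recursion]\label{lem:recursion}
Under Assumptions \ref{as:fourth}A and \ref{as:noise}, for $0\le t\le n$,
\begin{equation}\label{eq:unroll}
\SB_t\preceq\PB_t\SB_0\PB_t+\sum_{s=0}^{t-1}\gamma_s^2q_s\,\Sig\PB_{s,t}^2,
\qquad\text{where }q_s:=\nu+\alpha\la\Sig,\SB_s\ra .
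\end{equation}
Under Assumptions \ref{as:fourth}B and \ref{as:well}, the reverse inequality holds with $\beta$ in place of $\alpha$.
\end{lemma}
\begin{proof}
Take second moments in \eqref{eq:error}. The cross terms are linear in the current error, which is independent of the fresh sample. They vanish for the bias process because there $\epsilon$ is replaced by $0$. They vanish for the variance process because $\E[\epsilon\xB]=0$ keeps its mean at zero throughout both phases. Hence
\[
\SB_{t+1}=(\IB-\gamma_t\Sig)\SB_t(\IB-\gamma_t\Sig)
+\gamma_t^2\Big(\E[\xB\xB^\top\SB_t\xB\xB^\top]-\Sig\SB_t\Sig+\E[\epsilon^2\xB\xB^\top]\Big).
\]
The last bracket is $\preceq q_t\Sig$ under the first pair of assumptions, and $\succeq(\nu+\beta\la\Sig,\SB_t\ra)\Sig$ under the second. Now iterate, using that $\PB_{s,t}$ commutes with $\Sig$.
\end{proof}

\section{Bias and Variance Error Analysis}\label{app:analysis}

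Define $\UB:=u(\Sig)$ and $\VB:=v(\Sig)$, where
\[
u(\mu):=\min\Big\{\frac1{L\gamma},\ \mu\Big\},\qquad
v(\mu):=\min\Big\{\frac1{L\mu},\ L\gamma^2\mu\Big\}.
\]
For an eigenvalue $\mu$ of $\Sig$, write
\[
p_{s,t}:=\prod_{s<j<t}(1-\gamma_j\mu)^2,\qquad z_\ell:=2^{-\ell}L\gamma\mu .
\]
Thus $p_{s,t}$ is the corresponding eigenvalue of $\PB_{s,t}^2$, and
\begin{equation}\label{eq:z}
L\gamma_s^2\mu=\frac{z_\ell^2}{L\mu}\quad\text{for }s\in E_\ell,\qquad
v(\mu)=\frac{\min\{1,z_0^2\}}{L\mu}.
\end{equation}

\subsection{Upper Bounds}\label{app:upper}

\begin{lemma}[Two scalar sums]\label{lem:scalar}
Let $0<\gamma\mu\le1/4$, and set $\gamma_{-1}:=\gamma$.
\begin{itemize}
\item[(a)] For every epoch $E$ and every $-1\le s<n$,
$\displaystyle\sum_{t\in E,\ t>s}\mu\,p_{s,t}\le\min\Big\{2L\mu,\ \frac5{4\gamma_s}\Big\}$.
\item[(b)] $\displaystyle\sum_\ell\max_{s\in E_\ell}L\gamma_s^2\mu\,p_{s,n}\le\frac{8e}3\,v(\mu)$.
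\end{itemize}
\end{lemma}
\begin{proof}
If $s<j\le s+L$, then $\gamma_j\ge\gamma_s/2$, so $(1-\gamma_j\mu)^2\le e^{-\gamma_s\mu}$. Every factor of $p_{s,t}$ is at most $1$. Therefore
\begin{equation}\label{eq:decay}
p_{s,t}\le e^{-k\gamma_s\mu}\qquad\text{for every integer }0\le k\le\min\{L,\ t-s-1\}.
\end{equation}

(a) List the elements of $E$ that exceed $s$ as $t_0<t_1<\cdots$. Each index $k$ in this list satisfies $k\le\lceil L\rceil-1\le L$ and $k\le t_k-s-1$. By \eqref{eq:decay}, the sum is at most
\[
\mu\sum_{k=0}^{\lceil L\rceil-1}e^{-k\gamma_s\mu}\le\min\Big\{2L\mu,\ \mu+\frac1{\gamma_s}\Big\},
\]
and $\mu\le1/(4\gamma_s)$.

(b) We first check that $p_{s,n}\le e^{1-z_\ell}$ for $s\in E_\ell$. If $n-s\ge L$, this follows from \eqref{eq:decay} with $k=\lceil L\rceil-1$. Otherwise $\ell>n/L-2$, so $z_\ell\le L2^{-n/L}=L/n\le1$, and it follows from $p_{s,n}\le1$. Next, $z^2e^{-z}\le\frac83\int_{z/2}^zre^{-r}\,dr$ for all $z>0$. Since $z_{\ell+1}=z_\ell/2$,
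\[
\sum_\ell z_\ell^2e^{1-z_\ell}\le\frac{8e}3\int_0^{z_0}re^{-r}\,dr\le\frac{8e}3\min\{1,z_0^2\}.
\]
Divide by $L\mu$ and use \eqref{eq:z}.
\end{proof}

\begin{proposition}[Upper bound for one phase]\label{prop:upper}
Under Assumptions \ref{as:fourth}A and \ref{as:noise}, if $\alpha\gamma\tr\Sig\le1/4$, then
\[
\SB_n\preceq\PB_n\SB_0\PB_n+40\big(\nu+\alpha\la\UB,\SB_0\ra\big)\VB .
\]
\end{proposition}
\begin{proof}
Since $\alpha\ge1$, Lemma \ref{lem:scalar} applies to every eigenvalue of $\Sig$. Let
\[
Q:=\max_\ell\frac1L\sum_{t\in E_\ell}q_t<\infty,
\qquad\text{so that}\qquad
\sum_{s=0}^{n-1}\gamma_sq_s\le\sum_\ell2^{-\ell}\gamma LQ\le2\gamma LQ .
\]
Take the inner product of \eqref{eq:unroll} with $\Sig$, sum over an epoch $E$, and apply Lemma \ref{lem:scalar}(a) to both terms (with $s=-1$ in the first):
\begin{align*}
\sum_{t\in E}\la\Sig,\SB_t\ra
&\le\Big\la\sum_{t\in E}\Sig\PB_t^2,\ \SB_0\Big\ra
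+\sum_{s=0}^{n-1}\gamma_s^2q_s\Big\la\Sig,\sum_{t\in E,\ t>s}\Sig\PB_{s,t}^2\Big\ra\\
&\le2L\la\UB,\SB_0\ra+\frac54\tr(\Sig)\sum_{s=0}^{n-1}\gamma_sq_s
\ \le\ 2L\la\UB,\SB_0\ra+\frac52\gamma\tr(\Sig)\,LQ .
\end{align*}
Multiply by $\alpha/L$, add $\nu|E|/L\le2\nu$, and maximize over $E$. This gives
\begin{equation}\label{eq:self}
Q\le2\big(\nu+\alpha\la\UB,\SB_0\ra\big)+\frac58\,Q,
\qquad\text{that is,}\qquad
Q\le\frac{16}3\big(\nu+\alpha\la\UB,\SB_0\ra\big).
\end{equation}
Now take $t=n$ in \eqref{eq:unroll}. The sum there is a function of $\Sig$. By Lemma \ref{lem:scalar}(b), its value at an eigenvalue $\mu$ is
\[
\sum_\ell\sum_{s\in E_\ell}q_s\,\gamma_s^2\mu\,p_{s,n}
\le Q\sum_\ell\max_{s\in E_\ell}L\gamma_s^2\mu\,p_{s,n}\le\frac{8e}3\,Q\,v(\mu).
\]
The claim follows from \eqref{eq:self}, since $\frac{8e}3\cdot\frac{16}3<40$.
\end{proof}

\subsection{Lower Bounds}

This subsection is used only for Theorem \ref{thm:lower}. Let $\Sig_{\rm tail}$ be the part of $\Sig$ with eigenvalues below $1/(L\gamma)$. Up to constants, the next estimate is due to \citet{wu2022last}.

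\begin{proposition}[Lower bound for one phase]\label{prop:lower}
Under Assumptions \ref{as:fourth}B and \ref{as:well}, if $L\ge10$ and $\gamma\|\Sig\|_2<1$, then
\[
\SB_n\succeq\PB_n\SB_0\PB_n+e^{-12}\big(\nu+\beta\la\Sig_{\rm tail},\SB_0\ra\big)\VB .
\]
\end{proposition}
\begin{proof}
Fix an eigenvalue $\mu$, and let $\ell\ge0$ be the least integer with $z_\ell\le1$. Then $z_\ell\ge\frac12\min\{1,z_0\}$. The numbers $\gamma_j\mu$ with $j\ge\ell L$ are at most $1/10$, and their sum is at most $2\lceil L\rceil/L\le2.2$. Since $1-r\ge e^{-10r/9}$ on $[0,1/10]$,
\begin{equation}\label{eq:survive}
\prod_{\ell L\le j<n}(1-\gamma_j\mu)^2\ge e^{-5}.
\end{equation}
The hypothesis $L\ge10$ forces $n\ge16$, so $4L\le n$. Minimality of $\ell$ and $z_0<L$ give $2^{\ell+1}\le4L\le n$, that is, $(\ell+1)L\le n$. Hence $|E_\ell|\ge\lfloor L\rfloor\ge0.9L$. Keeping only this epoch, we get from \eqref{eq:z} and \eqref{eq:survive} that
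\begin{equation}\label{eq:oneepoch}
\sum_{s=0}^{n-1}\gamma_s^2\mu\,p_{s,n}\ge0.9\,e^{-5}\frac{z_\ell^2}{L\mu}\ge e^{-7}v(\mu).
\end{equation}
If $\mu<1/(L\gamma)$, then $\ell=0$. So \eqref{eq:survive} also gives $\Sig\PB_s^2\succeq e^{-5}\Sig_{\rm tail}$ for all $s$. The reversed form of \eqref{eq:unroll} gives $\SB_s\succeq\PB_s\SB_0\PB_s$, and hence $\la\Sig,\SB_s\ra\ge e^{-5}\la\Sig_{\rm tail},\SB_0\ra$. Insert this and \eqref{eq:oneepoch} into the reversed form of \eqref{eq:unroll} at $t=n$.
\end{proof}

\section{Proof of Theorems in Main Text}

We return to the global clock, so that $\SB_t$ is defined for $0\le t\le M+N$. Let $\UB_{\GB},\VB_{\GB}$ and $\UB_{\HB},\VB_{\HB}$ be the matrices $\UB,\VB$ of the two phases. The quantity $\la\HB,\SB_{M+N}\ra$ is $\Bias$ for the bias process, where $(\SB_0,\nu)=(\etaB_0\etaB_0^\top,0)$. It is $\Var$ for the variance process, where $(\SB_0,\nu)=(0,\sigma^2)$.

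A minimum is at most either of its arguments, so for all $\Jbb$ and $\Kbb$,
\begin{equation}\label{eq:dictionary}
\begin{aligned}
\UB_{\GB}&\preceq\frac{\IB_{\Jbb}}{\Meff\gamma_0}+\GB_{\Jbb^c},
&\qquad\la\PB_{\HB}^2\HB,\VB_{\GB}\ra&\le\frac{\Dft}{\Meff},\\
\UB_{\HB}&\preceq\frac{\IB_{\Kbb}}{\Neff\gamma_M}+\HB_{\Kbb^c},
&\la\HB,\VB_{\HB}\ra&\le\frac{\Deff}{\Neff}.
\end{aligned}
\end{equation}
All four are equalities for the sets \eqref{eq:sets}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The first assertion is Lemma \ref{lem:decomp}. Put $a:=\nu+\alpha\la\UB_{\GB},\SB_0\ra$. Proposition \ref{prop:upper}, applied to each phase, gives
\begin{align}
\SB_M&\preceq\PB_{\GB}\SB_0\PB_{\GB}+40a\VB_{\GB},\label{eq:first}\\
\la\HB,\SB_{M+N}\ra&\le\la\PB_{\HB}^2\HB,\SB_M\ra+40\big(\nu+\alpha\la\UB_{\HB},\SB_M\ra\big)\la\HB,\VB_{\HB}\ra.\label{eq:second}
\end{align}
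We have $\UB_{\HB}\preceq\HB$. Also $\VB_{\GB}\preceq\gamma_0\IB$, because the minimum defining $v$ is at most the geometric mean of its arguments. Hence $\alpha\la\UB_{\HB},\VB_{\GB}\ra\le\alpha\gamma_0\tr\HB\le1/4$. Substituting \eqref{eq:first} into \eqref{eq:second} now yields
\begin{align*}
\la\HB,\SB_{M+N}\ra
&\le\la\PB_{\HB}^2\HB,\PB_{\GB}\SB_0\PB_{\GB}\ra+40a\,\la\PB_{\HB}^2\HB,\VB_{\GB}\ra\\
&\quad+40\big(\nu+\alpha\la\UB_{\HB},\PB_{\GB}\SB_0\PB_{\GB}\ra+10a\big)\la\HB,\VB_{\HB}\ra .
\end{align*}
Here $a=\sigma^2$ for the variance process and $a=\alpha\|\etaB_0\|_{\UB_{\GB}}^2$ for the bias process. Applying \eqref{eq:dictionary} gives the two stated bounds. Its equality case shows that the sets \eqref{eq:sets} minimize them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The identity is Lemma \ref{lem:decomp}. Take the sets \eqref{eq:sets}. Proposition \ref{prop:lower}, applied to each phase, gives
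\begin{align*}
\SB_M&\succeq\PB_{\GB}\SB_0\PB_{\GB}+c\big(\nu+\beta\la\GB_{\Jbb^c},\SB_0\ra\big)\VB_{\GB},\\
\la\HB,\SB_{M+N}\ra&\ge\la\PB_{\HB}^2\HB,\SB_M\ra+c\big(\nu+\beta\la\HB_{\Kbb^c},\SB_M\ra\big)\la\HB,\VB_{\HB}\ra .
\end{align*}
In the second line, bound the first occurrence of $\SB_M$ by the first line, and the other by $\SB_M\succeq\PB_{\GB}\SB_0\PB_{\GB}$. Then specialize to the two processes and use the equality case of \eqref{eq:dictionary}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:one}}

\begin{proof}
Inequality \eqref{eq:first} requires only $\alpha\gamma_0\tr\GB\le1/4$. Take its inner product with $\HB$ for each of the two processes, add the results, and apply Lemma \ref{lem:decomp}. Then use \eqref{eq:dictionary} with $\IB$ in place of $\PB_{\HB}$.
\end{proof}

\end{document}
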